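# The Active Set of Stochastic BFGS at a Saddle Point: A Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, the active set BFGS update, which discards pairs of insufficient curvature, is analyzed at a noisy quadratic saddle point whose index is less than half the dimension. When every pair of positive curvature is kept, only $\Theta(\log k)$ of the first $k$ pairs are accepted, and $\det H_k=k^{2/3+o(1)}$. Each negative eigenvalue of the preconditioned Hessian diverges with an explicit exponent that depends only on the index. A fixed positive threshold also gives a sparse active set and polynomial growth. As a consequence, at a saddle of index one, the method with learning rate $\alpha$ begins to descend after $\alpha^{-3/5+o(1)}$ iterations, polynomially sooner than with any bounded preconditioner.

**Keywords:** nonconvex stochastic optimization; quasi-Newton method; cautious update; saddle point; Lyapunov exponent

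## 1. Introduction

Training a machine learning model usually means minimizing a nonconvex expected loss $f$ over $\mathbb R^n$ from sampled gradients $g_k$. Stochastic quasi-Newton methods take the step $s_k=-\alpha_kH_kg_k$, measure a gradient difference $y_k$, and apply the BFGS formula

$$H_{k+1}=\Big(I-\frac{s_ky_k^T}{s_k^Ty_k}\Big)H_k\Big(I-\frac{y_ks_k^T}{s_k^Ty_k}\Big)+\frac{s_ks_k^T}{s_k^Ty_k}.\tag{1}$$

To keep $H_k$ positive definite without a line search, Liu, Li and Zhang [1] update only on an *active set*

$$\mathcal K=\{k:\ s_k^Ty_k>m\|s_k\|^2\}.\tag{2}$$

This is a form of the cautious rule of Li and Fukushima [2].

In [1,3–5], limited memory is combined with skipping or damping, and the analysis rests on uniform bounds for $H_k$. In [6], Gao and Goldfarb note that a large threshold may cause updates to be lost on convex problems. Gower and Richtárik [7] and Kovalev et al. [8] show that randomized BFGS updates learn the inverse of a positive definite Hessian. In [9], Liu and Luo treat indefinite Hessians by squaring them. The escape of SGD from saddle points through gradient noise alone is studied in [10].

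At a saddle point the admissible directions span $\mathbb R^n$, yet no positive definite matrix satisfies all their secant equations. This raises two questions that, to our knowledge, have not been studied:

- How large is the active set?
- What does $H_k$ learn about negative curvature when every pair that exhibits it is discarded?

We answer both for the full-memory update, Formula (19) of [1], on a quadratic model. The update amplifies all directions of negative curvature, and this makes further acceptances rare. For $m=0$ we find the exact laws, which also describe a small threshold $m$ for a number of iterations polynomial in $1/m$.

The setting is given in Section 2, and the growth laws are proved in Section 3. The descent time is determined in Section 4. The constants are tabulated in Section 5, and Section 6 concludes.

## 2. Premise Setting and Algorithm

### 2.1. Active Set BFGS Algorithm

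Let $f(x)=\frac12x^TAx$, with sampled losses $f(x)+\xi_k^Tx$. We evaluate both ends of a gradient difference on the same sample, as in [3], whereas Formula (9) of [1] uses two samples. Then $y_k=As_k$, and the function-value correction of [1] vanishes.

**Algorithm 1: Active set stochastic BFGS.**

**Input:** $x_1$, $H_1\succ0$, step sizes $\alpha_k>0$, and $m\ge0$. For $k=1,2,\dots$:

1. Compute $g_k=Ax_k+\xi_k$, $s_k=-\alpha_kH_kg_k$, $x_{k+1}=x_k+s_k$ and $y_k=As_k$.
2. If $k\in\mathcal K$, apply (1). Otherwise set $H_{k+1}=H_k$.

### 2.2. Extension to a General Drift

Neither (1) nor (2) changes when the pair is multiplied by a nonzero scalar. We therefore study the matrices generated by

$$g_k=\mu_k+\xi_k,\qquad s_k=H_kg_k,\qquad y_k=As_k,\tag{3}$$

where the drift $\mu_k$ is any function of $\xi_1,\dots,\xi_{k-1}$. Algorithm 1 corresponds to $\mu_k=Ax_k$, and its limit of vanishing learning rate at the saddle to $\mu_k=0$.

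Write $N_k=|\mathcal K\cap[1,k)|$. Let $-\nu_1(k)\le\dots\le-\nu_q(k)<0$ be the negative eigenvalues of $H_kA$.

## 3. Asymptotic Analysis

### 3.1. Basic Assumptions

**Assumption 1.** $A$ is symmetric and nonsingular, with $q\ge1$ negative and $p=n-q$ positive eigenvalues. More than $q$ eigenvalues exceed $m$. In particular, $p>q$.

**Assumption 2.** The $\xi_k$ are i.i.d. with mean zero and a continuous, positive density $\varphi(\xi)\le C(1+\|\xi\|)^{-n-3}$.

**Assumption 3.** $\|\mu_k\|\le\bar\mu$ for all $k$.

Positive constants $c,C$ depend only on $A,H_1,\varphi,m,\bar\mu$. The symbol $\asymp$ means equality up to such constants, in the positive semidefinite order for matrices.

After a linear change of variables, $A=J=\operatorname{diag}(I_p,-I_q)$. This preserves (1) and the eigenvalues of $H_kA$. A step is then accepted when it lies in the open cone

$$\Gamma=\{s:\ s^TJs>m\,s^TDs\},$$

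where $D\succ0$ is fixed.

### 3.2. Key Lemmas

We attach to $H$ an $n\times n$ frame $F=[U\ W]$, where $W$ has $q$ columns, and matrices $R\in\mathbb R^{q\times q}$ and $Y\in\mathbb R^{p\times p}$. Initially $F,R,Y$ are identity matrices. For an accepted step $s=Uu+Ww$, put

$$\hat u=\frac u{\|u\|},\qquad v=\frac w{\|u\|},\qquad G=(I-vv^T)^{-1/2},\qquad \hat s=\frac{U\hat u+Wv}{\sqrt{1-\|v\|^2}},$$

and define the new values by

$$U'=U(I-\hat u\hat u^T)+\hat s\hat u^T,\quad W'=(W+U\hat uv^T)G,\quad R'=GR,\quad Y'=(I-\hat u\hat u^T)Y.\tag{4}$$

Direct multiplication shows that (4) preserves $F^TJF=J$. Thus $s^TJs=\|u\|^2-\|w\|^2$, so $\|v\|<1$ and the definitions make sense.

Subscripts $+$ and $-$ denote the first $p$ and last $q$ rows, and we write $X=W_-$. From $F^TJF=FJF^T=J$ we get

$$U_+^TU_+=I+U_-^TU_-,\quad XX^T=I+U_-U_-^T,\quad X^TX=I+W_+^TW_+,\quad U_+^TW_+=U_-^TX.$$

Hence $|\det U_+|=|\det X|$, and the matrices

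$$U_+^{-1},\qquad X^{-1},\qquad L=X^{-1}U_-,\qquad Z=U_-U_+^{-1}=X^{-T}W_+^T$$

have norm at most one. For any vector $g$ with $F^Tg=(a,b)$, the same identities give

$$U_+^{-1}g_+=a-L^Tb,\qquad g_-+Zg_+=X^{-T}b.\tag{5}$$

By (4),

$$X'=X(I+zv^T)G,\qquad z=L\hat u.\tag{6}$$

Since $F^{-1}=JF^TJ$, the singular values of $F$ occur in reciprocal pairs. Since $FF^T=J+2WW^T$, at most $q$ of them exceed one, and $\sigma_j(F)\asymp\sigma_j(X)$ for $j\le q$.

Finally, set

$$B=H^{-1},\qquad \tilde B=F^TBF,\qquad \varepsilon=\|R^{-1}\|\le 1,\qquad \delta^2=\|Y^T\hat u\|^2+\|R^{-1}v\|^2.$$

The last part of the next lemma adapts the summability argument of Dennis and Moré [11].

**Lemma 1.** *For every sequence of accepted steps,*

$$H\asymp UU^T+WRR^TW^T,\qquad \tilde B\asymp\operatorname{diag}\big(I,(RR^T)^{-1}\big).\tag{7}$$

*Consequently $\nu_j\asymp\sigma_j(R)^2$, the positive eigenvalues of $HJ$ are $\asymp1$, and $\det H\asymp(\det R)^2$. Moreover,*

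$$\|\tilde B(\hat u,v)-(\hat u,0)\|\le C\delta,\qquad \sum_{\text{updates}}\delta^2\le n.\tag{8}$$

**Proof.** The update is $H'=PHP^T+\hat s\hat s^T$ with $P=I-\hat s\hat s^TJ$. Let $\Pi$ be the product of the matrices $P$ so far. Then $H=\Pi H_1\Pi^T+\Sigma$, where $\Sigma\succeq0$ depends only on the steps. The update fixes $J$, so $\Sigma=J-\Pi J\Pi^T$.

From (4), $PW=W'G$ and $U'^TJP=(I-\hat u\hat u^T)U^TJ$. By induction, the last $q$ columns of $\Pi$ form $WR$, and $U^TJ\Pi=[Y\ \,0]$. Since $H_1\asymp I$,

$$H\asymp\Pi\Pi^T+\Sigma=J+2WRR^TW^T=UU^T+W(2RR^T-I)W^T.$$

As $RR^T\succeq I$, this proves (7). The eigenvalue claims follow from the min–max principle, because $HJ$ is similar to $\tilde B^{-1}J$.

By (7), $\|\tilde B(0,v)\|\le C\|R^{-1}v\|$. Next, $B-J=-B(H-J)J$ and $H-J=\Pi(H_1-J)\Pi^T$, so

$$\tilde B(\hat u,0)-(\hat u,0)=-F^TB\Pi(H_1-J)(Y^T\hat u,0).$$

Here $F^TB^{1/2}$ is bounded by (7), and $B^{1/2}\Pi$ is bounded because $\Pi H_1\Pi^T\preceq H$. This gives the first part of (8). For the second, each update lowers $\|Y\|_F^2+\|R^{-1}\|_F^2$ by exactly $\delta^2$. ∎

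In the next four lemmas, probabilities refer to one iteration and are conditional on the past. Let $\mathcal E=\{s:\|Bs\|\le1\}$.

**Lemma 2.** *Let $\|\mu\|\le\bar\mu$.*

*(i) For every measurable cone $\Gamma'$, $\ \mathbb P(s\in\Gamma')\asymp\operatorname{vol}(\Gamma'\cap\mathcal E)/\operatorname{vol}\mathcal E$.*

*(ii) Let $\mathcal C$ be a symmetric convex body with $\operatorname{vol}(\Gamma\cap\mathcal E)\ge c\operatorname{vol}\mathcal C$, and let $\lambda\neq0$ be a linear functional. If a cone $\Gamma'\subset\Gamma$ satisfies $\Gamma'\cap\mathcal E\subset\mathcal C\cap\{|\lambda|\le t\max_{\mathcal C}\lambda\}$, then $\mathbb P(s\in\Gamma'\mid s\in\Gamma)\le Ct$.*

**Proof.** The direction of $g=Bs$ has a density on the sphere that is bounded above and below, which gives (i). By Brunn's theorem, the central section $\mathcal C\cap\{\lambda=0\}$ is the largest among the parallel sections. Also, $\mathcal C$ contains the double cone over this section with apexes at extreme points of $\lambda$. So the slab in (ii) has volume at most $nt\operatorname{vol}\mathcal C$. ∎

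**Lemma 3.** *Let $m>0$ and $\|\mu\|\le\bar\mu$. After $N$ updates,*

$$\|X\|^2\le C(N+1),\qquad \mathbb P(s\in\Gamma)\asymp\det(XR)^{-2},\qquad \mathbb E[vv^T\mid s\in\Gamma]\succeq c\|X\|^{-2}I.$$

**Proof.** By (7), $\|B\|\asymp\|X\|^2$. Each update raises $\operatorname{tr}B$ by at most $\|s\|^2/s^TJs\le C$, which gives the first claim.

On $\Gamma\cap\mathcal E$ we have

$$c\|s\|^2\le s^TJs\le\|u\|^2\le Cs^TBs\le C\|s\|.$$

Thus $\|s\|,\|u\|\le C_0$ there. Put $\mathcal C=\mathcal E\cap\{\|s\|\le C_0\}$.

On the range of $U$, $s^TBs\le Cs^TJs\le C\|s\|^2$, so $B$ has at least $p$ bounded eigenvalues. By Assumption 1, $\Gamma\cup\{0\}$ contains a fixed subspace of dimension $q+1$. Counting dimensions, this subspace contains a unit vector $s^\circ$ with $\|Bs^\circ\|\le C$. By compactness, $s^\circ$ has distance at least $c$ from the complement of $\Gamma$. Hence $c_1s^\circ+c_2\mathcal C\subset\Gamma\cap\mathcal E\subset\mathcal C$ for suitable constants, and Lemma 2(i) with (7) gives

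$$\mathbb P(s\in\Gamma)\asymp\frac{\operatorname{vol}\mathcal C}{\operatorname{vol}\mathcal E}\asymp\frac1{\det(I+H)}\asymp\frac1{\det(I+R^TW^TWR)}\asymp\det(XR)^{-2}.$$

For a unit vector $e\in\mathbb R^q$, we have $\|We\|\le C\|X\|$ and $\|BWe\|^2\le\|B\|\,e^TW^TBWe\le C\|X\|^2$. So $cWe/\|X\|\in\mathcal C$. Lemma 2(ii) with $\lambda(s)=e^Tw$ yields

$$\mathbb P\big(|e^Tv|\le t/\|X\|\ \big|\ s\in\Gamma\big)\le Ct,$$

and the last claim follows. ∎

**Lemma 4.** *Let $m=0$ and $\|\mu\|\le\bar\mu$. Then $\mathbb E[\delta^2\mid s\in\Gamma]\ge c\varepsilon^4$.*

**Proof.** Put $\mathcal C=\mathcal E\cap\{\|F^{-1}s\|\le3\}$ and $(a,b)=F^TBs$.

The matrix $F^{-T}$ has norm at most one on a subspace of dimension $p$. Since $2p>n$, this subspace meets $\tilde B(\mathbb R^p\times\{0\})$ nontrivially. Thus some unit $u^\circ$ has $\|BUu^\circ\|\le C$. It follows that $c_1Uu^\circ+c_2\mathcal C\subset\Gamma\cap\mathcal E$, so Lemma 2(ii) applies to $\mathcal C$.

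By (7), $\tilde B^{-1}$ has at least $p+1$ eigenvalues below $C\varepsilon^{-2}$. Counting dimensions, there is $g\ne0$ with $g_+=0$ and $\|F^{-1}Hg\|\le C\varepsilon^{-2}\|F^Tg\|$. For this $g$, (5) gives $\|a\|\le\|b\|$ and $\|g\|\le\|b\|$. Hence $\mathcal C$ contains a point with $\|b\|\ge c\varepsilon^2$.

Now let $s\in\Gamma\cap\mathcal E$ have $\delta\le t$, with $t$ small. By (5) and (8),

$$1\ge\|a-L^Tb\|\ge(1-Ct)\|u\|.$$

So $\|u\|\le2$, $s\in\mathcal C$ and $\|b\|\le Ct$. Lemma 2(ii), applied to a component of $b$, gives $\mathbb P(\delta\le t\mid s\in\Gamma)\le Ct\varepsilon^{-2}$. Take $t=c\varepsilon^2$. ∎

The next lemma is the source of universality. Once $\varepsilon$ is small, an accepted $v$ is nearly uniform in the unit ball, whatever the noise.

**Lemma 5.** *Let $m=0$. There is $\varepsilon_0>0$ such that the following hold whenever $\varepsilon\le\varepsilon_0$ and either $\|\mu\|\le\bar\mu$ or $\|F^T\mu\|\le1$.*

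*(i) $\mathbb P(s\in\Gamma)\asymp(\det R)^{-2}|\det X|^{-1}$.*

*(ii) Given acceptance, $v$ has density at most $C$, the ratio $(1+\|\xi_+\|)/\|u\|$ is uniformly tight, and $\mathbb E(1-\|z\|^2)\ge c$.*

*(iii) Let $\Phi(\Omega,z,v)$ be continuous for $\Omega$ in a compact set, $\|z\|\le1$ and $\|v\|<1$, with $|\Phi|\le C(1+|\log(1-\|v\|)|)$. Let $\bar\Phi(\Omega,z)$ be its average over $v$ uniform in the unit ball. Then $\mathbb E[\Phi-\bar\Phi\mid s\in\Gamma]\to0$ as $\varepsilon\to0$, uniformly in $\Omega$, the state and the drift.*

**Proof.** Under either condition on $\mu$, the vectors $U_+^{-1}\mu_+$ and $\mu_-+Z\mu_+$ are bounded; in the second case this follows from (5).

By (7), the upper left block $\tilde B_{++}$ is $\asymp I$, and the other blocks of $\tilde B$ are $O(\varepsilon)$. Apply (5) to $(a,b)=\tilde B(u,w)$. On $\Gamma$ we obtain $b=O(\varepsilon\|u\|)$ and

$$\tilde u:=S^{-1}U_+^{-1}g_+=u+\|u\|Ev,$$

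where $S=\tilde B_{++}+O(\varepsilon)$ and $E=O(\varepsilon)$ depend only on the state. For fixed $v$, the map $u\mapsto\tilde u$ is a bijection with Jacobian $1+O(\varepsilon)$.

The vector $\tilde u$ is affine in $\xi_+$, with $\|\tilde u\|\le C(1+\|\xi_+\|)$. Since $p>q$, there is a unit vector $e\in\ker U_-$. Then $U_+e$ is a unit vector, and

$$\text{the derivative of } e^T\tilde u \text{ with respect to } \xi_+ \text{ along } U_+e \text{ equals } e^TS^{-1}e\ge c.\tag{9}$$

We have $dg=\det B\,\|u\|^q\,du\,dv$. Therefore, on the acceptance event, $(\xi_+,v)$ has the density

$$\frac{\det B}{|\det(U_+S)|}\,(1+O(\varepsilon))\,\|\tilde u\|^q\,\varphi\big(\xi_+,\,-Z\xi_+-\mu_--Z\mu_++O(\varepsilon\|\tilde u\|)\big)\tag{10}$$

on $\mathbb R^p\times\{\|v\|<1\}$.

The first factor is $\asymp(\det R)^{-2}|\det X|^{-1}$. The rest is at most $C(1+\|\xi_+\|)^{-p-3}$. Since $\varphi$ is uniformly continuous, deleting the two $O(\cdot)$ terms changes it by $o(1)$ in $L^1$, uniformly. What remains does not depend on $v$, and its integral is $\asymp1$ by (9) and the positivity of $\varphi$. This proves (i) and the density bound. It also shows that, given acceptance, $(\xi_+,v)$ is within $o(1)$ in total variation of a product law with $v$ uniform.

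Given acceptance, $\xi_+$ is tight, and (9) implies $\mathbb P(|e^T\tilde u|\le t)\le Ct$. This gives the tightness in (ii). Since $\hat u=\tilde u/\|\tilde u\|+O(\varepsilon)$, it also gives $\mathbb E(e^T\hat u)^2\ge c$. As $Le=0$, we have $1-\|z\|^2\ge(e^T\hat u)^2$, and (ii) follows.

For (iii), $z$ is within $O(\varepsilon)$ of $L\tilde u/\|\tilde u\|$, which is a function of $\xi_+$. On $\|v\|\le1-t$, use the product approximation and the uniform continuity of $\Phi$. By the density bound, the remaining shell contributes $O(t|\log t|)$. ∎

### 3.3. Growth Theorems

The state is constant between updates, and the acceptance probability stays within constant factors of a positive number. So there are infinitely many updates. Given the history up to one update, the law of the next accepted step is a mixture of the conditional laws above. The lemmas therefore apply along the sequence of updates.

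A subscript $(N)$ denotes the state after $N$ updates. If the acceptance probability is $\asymp\pi_{(N)}$, the Borel–Cantelli lemma shows that almost surely, for large $N$,

$$N^{-2}/\pi_{(N)}\le\text{waiting time for update }N+1\le N^2/\pi_{(N)}.\tag{11}$$

**Theorem 1.** *Let Assumptions 1–3 hold for (3), with $m>0$. Then $\mathbb EN_k=o(\sqrt k)$. Almost surely, $\nu_j(k)\to\infty$ for every $j\le q$, and $\nu_1(k)\ge k^c$ for all large $k$.*

**Proof.** Let $V=\|R^{-1}\|_F^2$, and let $\pi_k$ be the conditional acceptance probability at iteration $k$. An update lowers $V$ by $\|R^{-1}v\|^2$. By Lemma 3, the expected decrease at iteration $k$ is at least

$$c\,\pi_kV\|X\|^{-2}\ge c\,\pi_k\det(XR)^{-2}\ge c\,\pi_k^2.$$

Hence $\sum_k\mathbb E\pi_k^2<\infty$. Applying the Cauchy–Schwarz inequality to the tails of this series gives $\mathbb EN_k=o(\sqrt k)$.

Along updates, Lemma 3 gives $\mathbb E[V_{(N+1)}\mid\text{past}]\le(1-\frac c{N+1})V_{(N)}$. By supermartingale convergence, $V_{(N)}=O(N^{-c})$ almost surely. Thus $N^c=O(\nu_q)$, and every $\nu_j$ diverges.

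Finally, $\|R\|$ is nondecreasing and $1/\pi_{(N)}=O(N^q\nu_1^q)$. Summing (11) gives $k=O(N_k^{q+3}\nu_1^q)=O(\nu_1^C)$. ∎

For the exact laws, let $\psi$ be the digamma function and define

$$\theta_j=\psi(1+j/2)-\psi(1),\qquad \gamma_j=\frac23\cdot\frac{\theta_j-\theta_{j-1}}{\theta_q}.$$

**Theorem 2.** *Let Assumptions 1–3 hold for (3), with $m=0$. Then, almost surely,*

$$N_k=\Big(\frac2{3\theta_q}+o(1)\Big)\log k,\qquad \det H_k=k^{2/3+o(1)},\qquad \nu_j(k)=k^{\gamma_j+o(1)}\quad(1\le j\le q).$$

*The errors are uniform in the drift: for each $t>0$, the probability that one of them exceeds $t$ in absolute value at some $k\ge k_0$ tends to zero as $k_0\to\infty$, uniformly.*

**Proof.** For use in Section 4, we replace Assumption 3 by the weaker condition that, at each iteration,

$$\|\mu_k\|\le\bar\mu,\qquad\text{or}\qquad \varepsilon_k\le\varepsilon_0\ \text{ and }\ \|F_k^T\mu_k\|\le1/(N_k+1).\tag{12}$$

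*Step 1: averaging.* The quantity $\varepsilon$ is nonincreasing. By Lemma 4 and (8), the number of updates with $\varepsilon>\varepsilon_0$ has bounded expectation. Afterwards $v$ has bounded density, so $\mathbb E[vv^T]\succeq cI$, and $\|R^{-1}\|_F^2$ contracts geometrically in expectation. Thus $\varepsilon\to0$.

Let $\Phi$ be as in Lemma 5(iii), and let $\Omega_i$ be known after update $i-1$. Once $\varepsilon\le\varepsilon_0$, the differences $\Phi-\bar\Phi$ have bounded conditional second moments, and their conditional means tend to zero. The martingale strong law gives

$$\sum_{i\le N}\Phi(\Omega_i,z_i,v_i)=\sum_{i\le N}\bar\Phi(\Omega_i,z_i)+o(N).\tag{13}$$

*Step 2: growth of $R$.* Fix a coordinate subspace of dimension $j$, and let $\Omega$ be an orthonormal basis of its image under $R$. An update raises the logarithm of the corresponding $j$-volume by

$$\tfrac12\log\det(\Omega^TG^2\Omega)=-\tfrac12\log\frac{1-\|v\|^2}{1-\|v\|^2+\|\Omega^Tv\|^2}.$$

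For uniform $v$, the squared coordinates of $v$ together with $1-\|v\|^2$ are Dirichlet$(\frac12,\dots,\frac12,1)$. The last fraction is therefore Beta$(1,j/2)$, and the increment has mean $\theta_j/2$ for every $\Omega$. (This use of isotropy is due to Newman [12].) Apply (13) to all coordinate subspaces to obtain

$$\log\big(\sigma_1\cdots\sigma_j\big)(R_{(N)})=N\theta_j/2+o(N),\qquad 1\le j\le q.\tag{14}$$

*Step 3: decay of $X^{-1}$.* By (6), $X'^{-1}=G^{-1}(I+zv^T)^{-1}X^{-1}$. For a unit vector $e$, let $z^*=z-2(e^Tz)e$. The Sherman–Morrison formula gives

$$\|G^{-1}(I+zv^T)^{-1}e\|^2=\frac{1+v^Tz^*}{1+v^Tz}-\frac{(1-\|z\|^2)(v^Te)^2}{(1+v^Tz)^2}.$$

The logarithm of this quantity is at most

$$\log(1+v^Tz^*)-\log(1+v^Tz)-\tfrac14(1-\|z\|^2)(v^Te)^2.$$

Since $\|z^*\|=\|z\|$, the first two terms cancel on averaging over uniform $v$. The average is thus at most $-c(1-\|z\|^2)$. Apply (13) to each column of $X^{-1}$, and use Lemma 5(ii) with the martingale strong law. This gives $\|X_{(N)}^{-1}\|\le e^{-cN}$ for large $N$.

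*Step 4: growth of $X$.* By (5) and (8), $\hat u=U_+^{-1}g_+/\|u\|+O(\delta)$. Also $LU_+^{-1}=X^{-1}Z$ and $\|U_+^{-1}\mu_+\|\le2\|F^T\mu\|$. Under (12), it follows that

$$\|z\|\le C\Big(\|X^{-1}\|+\frac1{N+1}\Big)\frac{1+\|\xi_+\|}{\|u\|}+C\delta .$$

Since $\|z\|\le1$, we may truncate the first term at one. By Step 3 and Lemma 5(ii), its conditional mean then tends to zero. Together with (8) and the martingale strong law, this gives $\sum_{i\le N}\|z_i\|=o(N)$.

Now repeat Step 2 for $X'^T=G(I+vz^T)X^T$. The averaged increment is continuous in $(\Omega,z)$ and equals $\theta_j/2$ at $z=0$. Hence (14) also holds for $X_{(N)}$.

*Step 5: from updates to iterations.* By Lemma 5(i),

$$\pi_{(N)}=\exp\big(-\tfrac32\theta_qN+o(N)\big).$$

By (11), update $N$ occurs at iteration $\exp(\frac32\theta_qN+o(N))$. This is the law for $N_k$. The other two laws follow from (14) and Lemma 1. We record for later use that

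$$\|F_k\|=k^{\gamma_1/2+o(1)},\qquad \|H_k\|\le k^{2\gamma_1+o(1)},\qquad \pi_{(N_k)}=k^{-1+o(1)}.\tag{15}$$

*Uniformity.* On a compact set of states, the acceptance probability is bounded below and the accepted direction has bounded density. The update is continuous on $\Gamma$. By induction, the state and the elapsed time after any fixed number of updates are tight, uniformly in the drift. With Step 1, the initial phase therefore contributes a uniformly tight error. Every later limit follows from Kolmogorov's maximal inequality, Markov's inequality and summable union bounds, with constants independent of the drift. ∎

**Corollary 1.** *In the setting of Theorem 2, fix $\omega>0$. With probability tending to one as $m\to0$, the runs with thresholds $m$ and $0$ coincide for all $k\le m^{-1/\gamma_1+\omega}$.*

**Proof.** In the run with threshold zero, an accepted step has $\hat s=U'\hat u$. So $s^TJs/\|s\|^2\ge\|F'\|^{-2}$. By (15), every step accepted up to iteration $k$ has curvature at least $k^{-\gamma_1-o(1)}$. ∎

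## 4. The Complexity of Leaving the Saddle Point

We now return to Algorithm 1, with no boundedness assumption on its iterates. We first show that one frame controls all earlier matrices. The projection estimate is Ruelle's argument [13], included to make its uniformity explicit.

**Lemma 6.** *Let $m=0$ and assume (12). Then $\max_{i\le k}\|F_k^{-1}H_i^{1/2}\|\le k^{\gamma_1/2+o(1)}$, uniformly in the drift.*

**Proof.** Let $N=N_k$. The singular values of $F_{(i)}$ have exponential growth rates in $i$. Let $r_1>r_2>\cdots$ be the distinct rates, so $r_1=\theta_1/2$. Let $Q_a(i)$ project onto the left singular vectors with rate $r_a$, and put $Q_{\le a}=\sum_{d\le a}Q_d$.

By (4) and (14), $\|F_{(i)}^{-1}F_{(i+1)}\|\le C\det G\le e^{o(N)}$ for $i<N$. Consequently, for $d>a$,

$$\|Q_d(i)Q_{\le a}(i+1)\|\le\|Q_d(i)F_{(i)}\|\,e^{o(N)}\,\|F_{(i+1)}^{-1}Q_{\le a}(i+1)\|\le e^{-i(r_a-r_d)+o(N)}.$$

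Fix $j\le N$ and $b$, and set $t_a(i)=\|Q_b(j)Q_{\le a}(i)\|$ for $j\le i\le N$. Then

$$t_a(i+1)\le t_a(i)+\sum_{d>a}t_d(i)\,e^{-j(r_a-r_d)+o(N)}.$$

We claim that $t_a(i)\le e^{-j(r_a-r_b)+o(N)}$. For $a\ge b$ this is trivial. For $a<b$ we have $t_a(j)=0$, and the claim follows by descending induction on $a$.

Expanding $F_{(j)}^{-1}F_{(N)}=\sum_{a,b}F_{(j)}^{-1}Q_b(j)Q_a(N)F_{(N)}$ now bounds its norm by $e^{(N-j)r_1+o(N)}$. This matrix preserves $J$, so its inverse has the same norm. By (7),

$$\|F_{(N)}^{-1}H_{(j)}^{1/2}\|\le C\|F_{(N)}^{-1}F_{(j)}\|\,\|R_{(j)}\|\le e^{Nr_1+o(N)}=k^{\gamma_1/2+o(1)}.\qquad∎$$

**Theorem 3.** *Let Assumptions 1 and 2 hold. Run Algorithm 1 from $x_1=0$ with $\alpha_k=\alpha k^{-\beta}$, where $0\le\beta<1$, and any threshold $0\le m\le\alpha$. Fix $0<\eta\le\gamma_1/4$, and let $T$ be the first $k$ with $f(x_k)\le-\alpha^\eta$. Then, as $\alpha\to0$,*

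$$\frac{\log T}{\log(1/\alpha)}\longrightarrow\frac1{1+\gamma_1-\beta}\qquad\text{in probability.}$$

**Proof.** Put $\kappa=1+\gamma_1-\beta$. For a small $\omega>0$, set

$$k_0=\lfloor\alpha^{-1/\kappa+\omega}\rfloor,\qquad k_1=\lceil\alpha^{-1/\kappa-\omega}\rceil,\qquad \Delta_k=\alpha k^{\kappa-\gamma_1/4}.$$

We show that $k_0<T\le2k_1$. All statements below hold with probability tending to one.

First let $m=0$. Let $\tau$ be the first $k$ at which either $\|F_k^{-1}x_k\|>1/(N_k+1)$, or $\varepsilon_k>\varepsilon_0$ and $\|x_k\|>1$. Use the drift $Jx_k$ before $\tau$ and zero from then on. Since $F^TJ=JF^{-1}$, condition (12) holds with $\bar\mu=1$. So Theorem 2, (15) and Lemma 6 apply uniformly in $\alpha$.

*Step 1: accumulated noise.* Up to iteration $k$, the matrix $H_i$ is constant on $O(\log k)$ blocks, and a block starting at $t$ ends by $t^{1+o(1)}$. We have $\|\sum_{i\le t}\xi_i\|\le t^{1/2+o(1)}$. Summation by parts therefore bounds $\sum\alpha_i\xi_i$ over any initial part of that block by $\alpha t^{1/2-\beta+o(1)}$. Using Lemma 6, (15) and $\gamma_1\le2/3$, we obtain for $k\le 2k_1$

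$$\max_{j\le k}\Big\|F_k^{-1}\sum_{i<j}\alpha_iH_i\xi_i\Big\|\le\alpha^{1-o(1)}k^{\gamma_1/2+\max(0,\,\gamma_1+1/2-\beta)}\le\alpha^{-o(1)}\Delta_k.\tag{16}$$

*Step 2: $T>k_0$ and $\tau>k_0$.* For $j\le k\le\tau$,

$$F_k^{-1}x_j=-F_k^{-1}\sum_{i<j}\alpha_iH_i\xi_i-\sum_{i<j}\alpha_i\,(F_k^{-1}H_iF_k^{-T})\,J\,F_k^{-1}x_i.\tag{17}$$

If $k\le k_0$, Lemma 6 gives $\sum_{i<k}\alpha_i\|F_k^{-1}H_iF_k^{-T}\|\le\alpha^{\kappa\omega-o(1)}\le\frac12$. Taking the maximum over $j$ in (17),

$$\|F_k^{-1}x_k\|\le\alpha^{-o(1)}\Delta_{k_0}\le\alpha^{\gamma_1/(4\kappa)-o(1)}.$$

This excludes the first alternative in the definition of $\tau$, since $N_k=O(\log(1/\alpha))$. It also excludes the second, since the phase $\varepsilon_k>\varepsilon_0$ has tight length and tight frames. Hence $\tau>k_0$.

As $\kappa\le5/3$, we also get $|f(x_k)|\le\|F_k^{-1}x_k\|^2<\alpha^\eta$ for all $k\le k_0$.

*Step 3: $\tau\le2k_1$.* Let $\ell=\lceil\alpha^{\kappa\omega/2}k_1\rceil$. By (15), no update occurs in the $\ell$ iterations starting at $k_1$. Let $e$ be a unit left eigenvector of $H_{k_1}J$ for $-\nu$, where $\nu=\nu_1(k_1)$. Until the next update or time $\tau$, the number $e^Tx_i$ agrees with the solution of

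$$\zeta_{i+1}=(1+\alpha_i\nu)\zeta_i+\alpha_i\nu\,e^TJ\xi_i,\qquad\zeta_{k_1}=e^Tx_{k_1}.$$

Over these $\ell$ iterations, $\sum\alpha_i\nu=\alpha^{-\kappa\omega/2+o(1)}$. So the coefficient of $e^TJ\xi_{k_1}$ in $\zeta_{k_1+\ell}$ exceeds every power of $1/\alpha$. Given the past and the later noise, $e^TJ\xi_{k_1}$ has a bounded density. Hence $|\zeta_{k_1+\ell}|>\|F_{k_1}\|$, which forces $\tau\le k_1+\ell$.

*Step 4: decrease at time $\tau$.* We use the "improve or localize" idea of [14] in the frame $F_\tau$. Put

$$d_i=\|H_i^{1/2}Jx_i\|^2,\qquad \Lambda=\sum_{i<\tau}\alpha_id_i.$$

Since $\tau>k_0$, the first alternative holds at $\tau$. By (16), (17), Lemma 6 and the Cauchy–Schwarz inequality,

$$\frac1{N_\tau+1}<\|F_\tau^{-1}x_\tau\|\le\alpha^{-o(1)}\Big(\Delta_{k_1}+\sqrt{\alpha k_1^\kappa\Lambda}\Big).$$

Here $\Delta_{k_1}=\alpha^{\gamma_1/(4\kappa)-O(\omega)}$. Therefore $\Lambda\ge\alpha^{\kappa\omega+o(1)}$.

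The positive eigenvalues of $H_iJ$ are bounded, so $H_iJH_i\preceq CH_i$. Expanding $f$ along the iterates gives

$$f(x_\tau)\le-\Lambda-\sum_{i<\tau}\alpha_ix_i^TJH_i\xi_i+C\sum_{i<\tau}\alpha_i^2\big(d_i+\|H_i\|\,\|\xi_i\|^2\big).$$

For $i<\tau$, Lemma 6 gives $d_i\le i^{\gamma_1+o(1)}$. The first sum is a stopped martingale. Its predictable variation, and the sum of the conditional means of the terms of the second sum, are both at most

$$\alpha^{2-o(1)}\sum_{i\le2k_1}i^{3\gamma_1-2\beta}\le\alpha^{-o(1)}\Delta_{k_1}^2.$$

By stopping and Chebyshev's and Markov's inequalities, both sums have size at most $\alpha^{-o(1)}\Delta_{k_1}$. For small $\omega$ it follows that $f(x_\tau)\le-\Lambda/2\le-\alpha^\eta$. Thus $T\le2k_1$.

Finally, as in Corollary 1, all steps accepted before $2k_1$ have curvature at least $k_1^{-\gamma_1-o(1)}$. For small $\omega$ this exceeds $\alpha$, because $\gamma_1<\kappa$. So every threshold $m\le\alpha$ produces the same run up to $\tau$. Letting $\omega\to0$ completes the proof. ∎

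For comparison, suppose that $\|H_k\|$ is uniformly bounded, as for SGD or under Assumption 3 of [1]. Then $\mathbb E\max_{j\le k}\|x_j\|\le C\alpha k^{1-\beta}$ as long as the right side is small, so

$$T\ge\alpha^{-(1-\eta/2)/(1-\beta)+o(1)}$$

in probability. This exponent is strictly larger than the one in Theorem 3.

## 5. Numerical Values

The table evaluates the formulas above, using $\theta_1=2-2\log2$, $\theta_2=1$, $\theta_3=\frac83-2\log2$ and $\theta_4=\frac32$. It does not report simulations. The entries do not depend on the dimension, the spectrum of $A$, the noise density or $H_1$.

| Index $q$ | $\lim N_k/\log k$ | $\gamma_1,\dots,\gamma_q$ | Exponent of $T$ for $\beta=0$ |
|---|---|---|---|
| 1 | 1.086 | 0.667 | 0.600 |
| 2 | 0.667 | 0.409, 0.258 | 0.710 |
| 3 | 0.521 | 0.320, 0.201, 0.146 | 0.758 |
| 4 | 0.444 | 0.273, 0.172, 0.125, 0.098 | 0.786 |

## 6. Conclusions

At a noisy quadratic saddle point, the active set rule keeps the BFGS matrix positive definite but does not keep it bounded. The accepted pairs have density zero, and they amplify every direction of negative curvature. For a vanishing threshold the growth follows universal laws, which determine the exponent of the descent time.

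Three points remain open.

1. For fixed $m>0$ we proved polynomial growth, but did not find its exponent or the descent time.
2. Saddles with $p\le q$ are not covered.
3. The results concern full memory and exact quadratic curvature pairs. The frames $F_k$ become ill conditioned, so an extension to varying or noisy Hessians would need a new argument.
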